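\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\Sym{{\mathbb S}}
\def\X{{\mathcal X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}

\title{Nearly exponential lower bounds for semidefinite relaxations\\ of positive maximal singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest singular value of an $n\times n$ matrix bounds its positive maximal singular value (PMSV) within a factor $\sqrt2$.
We consider all semidefinite relaxations of the PMSV problem whose feasible set does not depend on the matrix.
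We prove that guaranteeing any fixed factor between $1$ and $\sqrt2$ requires size $\exp(\Omega(n/\log^2n))$, while size $\exp(O(n))$ is enough.
Typical matrices are already hard: on a square Gaussian matrix, relaxations of size $\exp(o(n/\log^2n))$ are asymptotically no better than the largest singular value, although the PMSV is smaller by a constant factor.
This covers the P\'olya and Putinar hierarchies up to order $n/\log^3n$.
The same size bound holds for nonnegative principal component analysis of Gaussian symmetric matrices.
The results use no complexity assumption.
They rest on an approximation of smoothed positive semidefinite matrix functions by squares of low-degree matrix polynomials.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We write $\Sym^n$ for the real symmetric matrices of order $n$, $\Sym^n_+$ for the positive semidefinite ones, and $[n]:=\{1,\dots,n\}$.
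The Euclidean and Frobenius norms are both denoted by $|\cdot|$, and the spectral norm by $\|\cdot\|$.
The positive maximal singular value (PMSV) of $M\in\R^{d\times n}$ is
\begin{equation}\label{eq:pmsv}
\sigma_+(M):=\max_{x\in\X_+}|Mx|\,,\qquad \X_+:=\{x\in\R^n: x\ge0\,,\ |x|=1\}\,.
\end{equation}
Upper bounds on this number serve to bound the gain of linear systems driven by nonnegative signals \cite{ebihara21}.
Splitting a vector into its positive and negative parts gives the \emph{spectral bound}
\begin{equation}\label{eq:spectral}
\sigma_+(M)\le\|M\|\le\sqrt2\,\sigma_+(M)\,;
\end{equation}
see \cite{ebihara24} for the corresponding question about systems.

Magron, Mai, Ebihara and Waki \cite{source} proposed a hierarchy of semidefinite programs (SDP) to do better.
Substitute $x=z^2:=(z_1^2,\dots,z_n^2)$, and let $\theta:=1+|z|^2$ and $g:=1-\sum_iz_i^4$.
Their bound of order $k$ is
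\begin{equation}\label{eq:polya}
\rho_{k,s}(M):=\inf\big\{\lambda:\ \theta^k(\lambda-|Mz^2|^2)=\sigma_0+\sigma_1g\,,\ \ \deg\sigma_0,\ \deg(\sigma_1g)\le2(k+3)\big\}\,,
\end{equation}
where $\sigma_0,\sigma_1$ are sums of squares (SOS) of polynomials with at most $s$ terms.
It tends to $\sigma_+(M)^2$ as $k\to\infty$ \cite{source,mai22}, and it performs well at order $k=0$ on the structured random examples of \cite{source}, which have $n\le49$.
We ask whether this hierarchy, or any other SDP of manageable size, keeps an advantage over \eqref{eq:spectral} when $n$ is large.

Let $\X$ be a nonempty compact subset of the unit sphere of $\R^n$.
A \emph{semidefinite relaxation of $\X$ of size $r$} is a set
\begin{equation}\label{eq:relax}
K=\Phi(\Sym^r_+\cap\mathcal L)\subset\Sym^n\quad\text{such that}\quad xx^\top\in K\ \text{ for all }x\in\X\,,
\end{equation}
where $\mathcal L$ is an affine subspace and $\Phi$ is a linear map.
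For a program with several blocks, $r$ is the sum of their orders.
The value of $K$ at $Q\in\Sym^n$ is $\val_K(Q):=\sup_{X\in K}\langle Q,X\rangle$.
When $\X=\X_+$, the number $\val_K(M^\top M)$ is an upper bound on $\sigma_+(M)^2$.
We make no assumption on the symmetry of $K$, on its coefficients, or on the cost of constructing it.
The one restriction is that $K$ is chosen before the matrix, which enters only through the objective.

\paragraph{Contributions.}
We obtain the following results for relaxations of $\X_+$ in the sense of \eqref{eq:relax}.
The precise statements are Corollary~\ref{cor:rank}, Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}.
\begin{enumerate}
\item Replacing $\sqrt2$ in \eqref{eq:spectral} by any smaller constant requires size $\exp(\Omega(n/\log^2n))$.
Every constant above $1$ can be reached with size $\exp(O(n))$.
\item Let $M$ be square with independent $\mathcal N(0,1/n)$ entries.
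With high probability $\|M\|=2+o(1)$ and $\sigma_+(M)\le1+1/\sqrt2+o(1)$, yet any given relaxation of size $\exp(o(n/\log^2n))$ has value at least $4-o(1)$.
In particular $\rho_{k,s}(M)\ge4-o(1)$ for all $s$ and all $k\le n/\log^3n$.
The analogous statement holds for $\max_{x\in\X_+}x^\top Wx$, with $W$ drawn from the Gaussian orthogonal ensemble (GOE).
\item For Gaussian $d\times n$ matrices with $d=o(n)$, relaxations of polynomial size can gain a constant factor over the spectral bound if $d\ll\sqrt{n/\log n}$.
They cannot if $d\gg\sqrt n\log^{3/2}n$.
\end{enumerate}
The main tool is Theorem~\ref{thm:squares}.
It says that a positive semidefinite matrix function on Gaussian space, after a fixed amount of smoothing, is close to the square of a matrix polynomial.
The degree is nearly linear in the logarithms of the matrix order and of the inverse error, and it does not depend on the number of variables.

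\paragraph{Related works.}
Montanari and Richard \cite{mr16} showed that the maximum of a GOE quadratic form on $\X_+$ tends to $\sqrt2$, and asked whether the doubly nonnegative relaxation finds this value.
The closest work to ours is by Bandeira, Kunisky and Wein \cite{bkw}.
They proved that the value of that one relaxation tends to the spectral bound $2$.
They also gave evidence, based on low-degree polynomials, that no certification algorithm running in subexponential time does better.
We prove this prediction for all relaxations \eqref{eq:relax} of size $\exp(o(n/\log^2n))$.

For related random problems, SOS lower bounds have been obtained by constructing pseudo-moments.
They reach degree $n^\delta$, for some $\delta>0$, for the Sherrington--Kirkpatrick model \cite{gjjpr}, and slowly growing degree for non-Gaussian component analysis \cite{dkpp}.
Our argument constructs no pseudo-moments, and it applies to the Sherrington--Kirkpatrick model as well.

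For general SDP relaxations, Lee, Raghavendra and Steurer \cite{lrs} proved lower bounds $\exp(n^\delta)$ for exact formulations of the cut polytope, and superpolynomial bounds for approximating constraint satisfaction problems.
The idea of replacing one factor of a semidefinite factorization by a low-degree square is theirs.
The degree in their approximation is polynomial in the inverse error, whereas we need exponentially small errors.
We also borrow the factorization and rescaling arguments of \cite{gpt,bdp}, the planting of an almost nonnegative vector from \cite{bkw}, and moment matching along a hidden direction from \cite{dks}.

\section{Approximating smoothed matrix functions by squares}
\label{sec:squares}
Equip $\R^N$ with the standard Gaussian measure, and let $(h_\beta)_{\beta\in\N^N}$ be the orthonormal Hermite polynomials.
For multi-indices, $|\beta|$ means $\sum_i\beta_i$.
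For a vector or matrix function $F$, put $\|F\|_p:=(\E|F|^p)^{1/p}$.
The Ornstein--Uhlenbeck semigroup is
\[
P_tF(\xi):=\E\,F\big(e^{-t}\xi+\sqrt{1-e^{-2t}}\,\zeta\big)\,,
\]
where $\zeta$ is standard Gaussian.
It satisfies $P_th_\beta=e^{-t|\beta|}h_\beta$, contracts every $L^p$, and preserves positive semidefiniteness.

\begin{thm}\label{thm:squares}
For every $t\in(0,1]$ there is $C>0$ with the following property.
For all integers $N,r\ge1$ and $\ell\ge2$, and every square-integrable $A:\R^N\to\Sym^r_+$, there is a real matrix polynomial $H$ with $r$ columns such that
\[
\deg H\le C\ell\log^2\ell\qquad\text{and}\qquad\|P_tA-H^\top H\|_2\le\sqrt r\,e^{-\ell}\,\|A\|_2\,.
\]
\end{thm}

The proof repeatedly extracts a smooth square from $A$ and leaves a smaller remainder which is still positive semidefinite.
The first lemma is the basic extraction step.

\begin{lem}\label{lem:half}
Let $A:\R^N\to\Sym^r_+$ be square-integrable, let $\tau>0$, and set $A':=P_\tau A-(P_\tau A^{1/2})^2$.
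Then $A'\succeq0$ and $\|A'\|_2^2\le\frac12\|A\|_2^2$.
\end{lem}

\begin{proof}
We first note that all $F,Z\in\Sym^r_+$ satisfy
\begin{equation}\label{eq:sqrt}
|Z(F-Z)|\le|F^2-Z^2|\,.
\end{equation}
Indeed, take orthonormal eigenbases with $Zu_i=z_iu_i$ and $Fw_j=f_jw_j$.
Between $u_i$ and $w_j$, the two matrices have entries $z_i(f_j-z_i)\langle u_i,w_j\rangle$ and $(f_j+z_i)(f_j-z_i)\langle u_i,w_j\rangle$.

Fix $\xi$.
Let $F$ be the random matrix $A^{1/2}(e^{-\tau}\xi+\sqrt{1-e^{-2\tau}}\zeta)$, and let $Z:=(\E F^2)^{1/2}$.
Then $A'(\xi)=\E(F-\E F)^2$, so that
\[
0\preceq A'(\xi)\preceq Z^2\qquad\text{and}\qquad A'(\xi)\preceq\E(F-Z)^2\,.
\]
The first relation gives $|A'(\xi)|^2\le\tr(Z^2A'(\xi))\le|Z^2|^2$.
The second one and \eqref{eq:sqrt} give
\[
\tr(Z^2A'(\xi))\le\E|Z(F-Z)|^2\le\E|F^2-Z^2|^2=\E|F^2|^2-|Z^2|^2\,.
\]
Adding the two bounds yields $2|A'(\xi)|^2\le P_\tau(|A|^2)(\xi)$.
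It remains to integrate over $\xi$.
\end{proof}

Iterating this lemma with $\tau$ of order $t/\ell$ would lead to degree $O(\ell^2)$.
To reach nearly linear degree we use several time scales, and the next lemma controls the additional remainders.
For a real or complex matrix function $F$ with $r$ columns and at most countably many rows, write $\Gamma(F):=F^*F$.

\begin{lem}\label{lem:interp}
Let $W$ be a linear map from square-integrable complex $r\times r$ matrix functions to matrix functions with $r$ columns.
Suppose that, for some $u,q>0$ and all $F$,
\[
\Gamma(WF)\preceq P_u\Gamma(F)\qquad\text{and}\qquad\|WF\|_2\le q\|F\|_2\,.
\]
Then $\|\Gamma(WA^{1/2})\|_2\le q\|A\|_2$ for every square-integrable $A:\R^N\to\Sym_+^r$.
\end{lem}

\begin{proof}
We use the usual Riesz--Thorin argument.
Let $Y$ be a positive definite matrix function such that $Y$ and $Y^{-1}$ are bounded.
Set $\varphi(z):=(WA^z)Y^{1-z}$, where $A^z$ vanishes on the kernel of $A$.
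This $L^2$-valued function is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$, and holomorphic inside.

If $\operatorname{Re}z=0$, then $\Gamma(A^z)\preceq I$.
Hence $\Gamma(WA^z)\preceq I$ and $\|\varphi(z)\|_2\le\|Y\|_2$.
If $\operatorname{Re}z=1$, then $Y^{1-z}$ is unitary and $\|\varphi(z)\|_2\le q\|A\|_2$.
The three lines theorem gives
\[
\E\tr\big(\Gamma(WA^{1/2})Y\big)=\|\varphi(1/2)\|_2^2\le q\|A\|_2\|Y\|_2\,.
\]
Since $0\preceq\Gamma(WA^{1/2})\preceq P_uA$, we may let $Y$ tend to $\Gamma(WA^{1/2})$ in $L^2$.
\end{proof}

We also need to truncate smooth functions in $L^4$.
The following lemma is a dual, Gaussian form of the heat smoothing estimate of Mendel and Naor \cite{mn}, and the proof follows their method.

\begin{lem}\label{lem:trunc}
For every $\tau\in(0,1]$ there is $\omega>0$, depending only on $\tau$, with the following property.
For every $T\in\N$ and every $F\in L^4$ with values in a finite-dimensional Euclidean space, some polynomial map $H$ of degree at most $T$ satisfies $\|P_\tau F-H\|_4\le e^{-\omega T}\|F\|_4$.
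\end{lem}

\begin{proof}
Normalize $\|F\|_4=1$.
By duality, it suffices to bound $\E\langle P_\tau F,\psi\rangle$ when $\|\psi\|_{4/3}\le1$ and $\psi$ annihilates the polynomial maps of degree at most $T$.

We use two classical facts.
First, $P_z$ is a holomorphic family of contractions of $L^4$ in the sector $|\arg z|<\pi/4$ \cite[Chapter~III]{stein}.
Second, $P_1$ is a contraction from $L^{4/3}$ to $L^2$ and from $L^2$ to $L^4$ \cite{nelson}.
Both extend to Euclidean-valued functions with the same constants, the first by the Marcinkiewicz--Zygmund theorem and the second by positivity of $P_1$.

Thus $\varphi(z):=\E\langle P_zF,\psi\rangle$ is holomorphic and bounded by $1$ in the sector.
The function $P_1\psi$ has no Hermite component of degree at most $T$.
At points of the sector with $\operatorname{Re}z=2$ we therefore have
\[
|\varphi(z)|=|\E\langle P_{z-1}F,P_1\psi\rangle|\le e^{-T}\,.
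\]
Apply the two-constants theorem in the triangle $\{|\arg z|<\pi/6,\ \operatorname{Re}z<2\}$.
It gives $|\varphi(\tau)|\le e^{-\omega T}$, where $\omega$ is the harmonic measure of the vertical side seen from $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:squares}]
\emph{Step 1: a decomposition.}
For $\tau>0$, $p=1-e^{-2\tau}$ and $\alpha\in\N^N$, define
\[
D_{\tau,\alpha}F(\xi):=\E\big[F(e^{-\tau}\xi+\sqrt p\,\zeta)\,h_\alpha(\zeta)\big]\,.
\]
Note that $D_{\tau,0}=P_\tau$.
Parseval's identity in $\zeta$ and the addition formula for Hermite polynomials give
\begin{align}
P_\tau\Gamma(F)&=\sum_\alpha\Gamma(D_{\tau,\alpha}F)\,,\label{eq:parseval}\\
D_{\tau,\alpha}h_\beta&=\Big(p^{|\alpha|}(1-p)^{|\beta|-|\alpha|}\prod_i\tbinom{\beta_i}{\alpha_i}\Big)^{1/2}h_{\beta-\alpha}\,,\label{eq:addition}
\end{align}
where the last expression is zero unless $\alpha\le\beta$.

Let $J$ be the least integer with $2^J\ge8(\ell+1)$.
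For $j=0,\dots,J$ set
\[
p_j:=2^{j-J}t/4\,,\qquad\tau_j:=-\tfrac12\log(1-p_j)\,,\qquad u_j:=\tau_0+\dots+\tau_j\,,\qquad m_j:=64j^22^j\,.
\]
Since $\tau_j\le p_j$, we have $u_j\le2^{j+1}p_0$, and in particular $u_J\le t/2$.
Let $U_jF$ be the vertical stack of the matrices $D_{\tau_j,\alpha}F$ with $|\alpha|\le m_j$, and let $V_jF$ be the stack of those with $|\alpha|>m_j$.
By \eqref{eq:parseval},
\[
P_{\tau_j}\Gamma(F)=\Gamma(U_jF)+\Gamma(V_jF)\,.
\]
Put $W_0:=V_0$ and $W_j:=V_jU_{j-1}\cdots U_0$.
Then $\Gamma(W_jF)\preceq P_{u_j}\Gamma(F)$ for every $F$.
Moreover, for $u\ge u_J$,
\begin{equation}\label{eq:decomp}
P_uA=P_{u-u_J}\Gamma(H_0)+\sum_{j=0}^JP_{u-u_j}\Gamma(W_jA^{1/2})\,,\qquad H_0:=U_J\cdots U_0A^{1/2}\,.
\end{equation}

\emph{Step 2: the remainders are small.}
We claim that
\begin{equation}\label{eq:remainders}
\|\Gamma(W_jA^{1/2})\|_2\le q_j\|A\|_2\,,\qquad q_0:=2^{-1/2}\,,\quad q_j:=e^{-4\cdot2^j}\quad(j\ge1)\,.
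\end{equation}
As $m_0=0$, the case $j=0$ is Lemma~\ref{lem:half}.
Let $j\ge1$ and $F=\sum_\beta F_\beta h_\beta$.
Formula \eqref{eq:addition} and Vandermonde's identity show that
\[
\|V_jU_{j-1}F\|_2^2=\sum_\beta|F_\beta|^2\ \Prob(Z_\beta\le m_{j-1}\,,\ Z'_\beta>m_j)\,.
\]
Here $Z_\beta\sim\Bin(|\beta|,p_{j-1})$ and, given $Z_\beta$, $Z'_\beta\sim\Bin(|\beta|-Z_\beta,p_j)$.
In particular $Z'_\beta$ is stochastically dominated by $\Bin(|\beta|,p_j)$.

For a binomial variable of mean $\mu$, Chernoff's inequality bounds the lower tail at $m\le\mu$, and the upper tail at $m\ge\mu$, by
\[
\exp\big(-m\log(m/\mu)+m-\mu\big)\le\exp\big(-(\sqrt m-\sqrt\mu)^2\big)\,.
\]
If $\sqrt{|\beta|p_0}\ge8j-4$, this gives $\Prob(Z_\beta\le m_{j-1})\le e^{-8\cdot2^j}$.
Otherwise it gives $\Prob(Z'_\beta>m_j)\le e^{-16\cdot2^j}$.
The maps $U_i$ are contractions of $L^2$, so $\|W_jF\|_2\le q_j\|F\|_2$.
Lemma~\ref{lem:interp} now yields \eqref{eq:remainders}.

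\emph{Step 3: $H_0$ is close to a polynomial.}
Assume $\|A\|_2\le1$, so that $\|\tr A\|_2\le\sqrt r$.
The number $\tau:=\tau_J/2$ depends only on $t$.
By \eqref{eq:addition},
\[
D_{\tau_J,\alpha}=(1+e^{-\tau_J})^{|\alpha|/2}P_\tau D_{\tau,\alpha}\,.
\]
Hence $H_0=P_\tau F$ for a real matrix function $F$ with finitely many rows and $\Gamma(F)\preceq2^{m_J}P_{\tau+u_{J-1}}A$.
We also have $\Gamma(H_0)\preceq P_{u_J}A$.
Taking traces gives $\|F\|_4^2\le2^{m_J}\sqrt r$ and $\|H_0\|_4^2\le\sqrt r$.

Take $\omega$ from Lemma~\ref{lem:trunc} and set $T:=\lceil(m_J+\ell+5)/\omega\rceil$.
Then $T\le C\ell\log^2\ell$, with $C$ depending only on $t$.
The lemma provides a matrix polynomial $H_1$ of degree at most $T$ with $\|H_0-H_1\|_4\le e^{-\ell-5}r^{1/4}$.
By H\"older's inequality,
\begin{equation}\label{eq:eta}
\|\Gamma(H_0)-\Gamma(H_1)\|_2\le\eta:=3e^{-\ell-5}\sqrt r\,.
\end{equation}

\emph{Step 4: iteration.}
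Let $\mathcal C$ be the set of all $\Gamma(H)$, where $H$ is a real matrix polynomial with $r$ columns and degree at most $T$.
This is a convex cone.
It is invariant under every $P_u$, by \eqref{eq:parseval} and \eqref{eq:addition}.
Define
\[
\Delta(u):=\sup\{\dist_{L^2}(P_uA,\mathcal C):A\succeq0\,,\ \|A\|_2\le1\}\le1\,.
\]
The distance to a convex cone is subadditive and positively homogeneous.
Therefore \eqref{eq:decomp}, \eqref{eq:remainders} and \eqref{eq:eta} give
\[
\Delta(u)\le\eta+\sum_{j=0}^Jq_j\Delta(u-u_j)\qquad(u\ge u_J)\,.
\]
With $\kappa:=1/(16p_0)$ we have $\sum_jq_je^{\kappa u_j}\le\sum_jq_je^{2^j/8}<0.9$.
It follows that
\[
\Delta(u)\le10\eta+e^{-\kappa(u-u_J)}\qquad(u\ge0)\,.
\]
Indeed, this is trivial for $u\le u_J$, and the recursion extends it by steps of length $u_0$.
Finally $\kappa(t-u_J)\ge2^J/8\ge\ell+1$, so that $\Delta(t)\le(30e^{-5}+e^{-1})\sqrt r\,e^{-\ell}<\sqrt r\,e^{-\ell}$.
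\end{proof}

\section{Lower bounds for semidefinite relaxations}
\label{sec:sdp}
From now on $G$ is a $d\times n$ matrix with independent standard Gaussian entries, where $d\in[n]$.
We use Section~\ref{sec:squares} on the space $\R^{d\times n}$.
Call a probability measure $\nu$ on $\R$ \emph{admissible} if it has finite support and its first three moments are $0,1,0$.
For a nonempty compact subset $\X$ of the unit sphere, set
\[
a_\nu(\X):=\frac1n\,\E\max_{x\in\X}\langle x,y\rangle^2\in[0,1]\,,\qquad y\sim\nu^{\otimes n}\,.
\]
The next theorem says that a small relaxation behaves as though $y$ were a row of $G$.

\begin{thm}\label{thm:general}
Let $\nu$ be admissible and $\varepsilon\in(0,1)$.
There are $c>0$ and $n_0$, depending only on $\nu$ and $\varepsilon$, such that the following holds for all $n\ge n_0$, $d\in[n]$ and $\X$.
If $K$ is a semidefinite relaxation of $\X$ whose size $r$ satisfies
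\begin{equation}\label{eq:size}
\log(r+n)\le\frac{c\,d^2}{n\log^2n}\,,
\end{equation}
then $\val_K(G^\top G)\ge(a_\nu(\X)-\varepsilon)n$ with probability at least $1-e^{-\varepsilon^2n/32}$.
\end{thm}

We need two lemmas.
The first is the known factorization \cite{gpt}, in the normalized form of \cite{bdp}.
We include its short proof.

\begin{lem}\label{lem:factor}
Let $K$ be as in \eqref{eq:relax}, and let $(X_y)$ be a finite family of points of $K$.
There are positive semidefinite matrices $B_y$, of a common order at most $r+1$ and with $\tr B_y\le r+1$, having the following property.
For every affine function $S$ which is nonnegative on $K$, the system $\langle A,B_y\rangle=S(X_y)$ has a solution $A\succeq0$, and every such solution satisfies $\tr A\le\max_yS(X_y)$.
\end{lem}

\begin{proof}
After restricting to the range of an element of maximal rank, we may assume that $\Sym_+^r\cap\mathcal L$ contains a positive definite matrix.
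By SDP duality, $S(\Phi(Y))=\langle A_0,Y\rangle+a_0$ on $\mathcal L$, for some $A_0\succeq0$ and $a_0\ge0$.
Choose feasible preimages $Y_y$ of the points $X_y$, and take $B_y:=Y_y\oplus1$ and $A:=A_0\oplus a_0$.

Compress all these matrices to the sum of the ranges of the $B_y$.
Let $\bar B\succ0$ maximize the determinant on the convex hull of the $B_y$.
After a congruence we may assume that $\bar B=I$.
First-order optimality gives $\tr B_y\le\tr I\le r+1$.
Since $I$ is a convex combination of the $B_y$, we also have $\tr A\le\max_y\langle A,B_y\rangle$.
\end{proof}

Let $v$ be uniform on the unit sphere of $\R^d$ and let $y\sim\nu^{\otimes n}$, with $G,v,y$ independent.
The \emph{planted matrix} is
\[
\widetilde G:=(I-vv^\top)G+vy^\top\,.
\]
It satisfies $|\widetilde Gx|\ge|\langle x,y\rangle|$ for every $x$.
The second lemma shows that a polynomial of moderate degree which is small at $G$ remains small at $\widetilde G$ after smoothing.

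\begin{lem}\label{lem:plant}
Let $\nu$ be admissible and $t\in(0,1]$.
There are $c_1,C_1>0$, depending only on $\nu$ and $t$, such that every polynomial $f$ on $\R^{d\times n}$ of degree at most $c_1d^2/n$ satisfies
\[
\big(\E\,(P_tf)(\widetilde G)^2\big)^{1/2}\le C_1\|f\|_2\,.
\]
\end{lem}

\begin{proof}
\emph{One variable.}
Let $R\ge1$ be the maximum of $\sum_{j\ge0}2^{-j}h_j^2$ on the support of $\nu$.
It is finite by Mehler's formula.
Let $\lambda\ge4R$.
Consider a univariate polynomial $\phi=a_0+\phi_1$ with $\phi_1=\sum_{j\ge1}a_jh_j$, and put $w^2:=\sum_{j\ge1}\lambda^ja_j^2$.
The $\nu$-means of $h_1,h_2,h_3$ vanish, so the Cauchy--Schwarz inequality gives
\[
\E_\nu\phi_1^2\le(2/\lambda)Rw^2\le w^2/2\,,\qquad(\E_\nu\phi_1)^2\le(2/\lambda)^4Rw^2\,.
\]
The second bound implies $2a_0\E_\nu\phi_1\le32R\lambda^{-4}a_0^2+w^2/2$.
Therefore
\begin{equation}\label{eq:onevar}
\E_\nu\phi^2\le(1+32R\lambda^{-4})\sum_{j\ge0}\lambda^ja_j^2\,.
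\end{equation}

\emph{A fixed direction.}
Let $f_b$ be a combination of Hermite polynomials of total degree exactly $b\ge1$.
The Wiener--It\^o isometry, which commutes with orthogonal changes of variables, identifies $f_b$ with a symmetric tensor in $(\R^d\otimes\R^n)^{\otimes b}$.

Fix $v$ and complete it to an orthonormal basis of $\R^d$.
In this basis, $\widetilde G$ is $G$ with its first row replaced by $y$.
Inequality \eqref{eq:onevar} compares two positive semidefinite forms, so it tensorizes over the $n$ entries of that row.
In the resulting bound, a Hermite polynomial of degree $j$ in the first row has weight $\lambda^j$.
With $\Lambda_v:=I_d+(\lambda-1)vv^\top$, this reads
\begin{equation}\label{eq:fixedv}
\E\big[f_b(\widetilde G)^2\,\big|\,v\big]\le\exp(32Rn\lambda^{-4})\,\big\langle f_b,(\Lambda_v\otimes I_n)^{\otimes b}f_b\big\rangle\,.
\end{equation}

\emph{Averaging over the direction.}
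We bound the norm of the positive semidefinite operator $Z:=\E\Lambda_v^{\otimes b}$.
By rotation invariance, $\E|\Lambda_vw|^b=\mu|w|^b$ for all $w\in\R^d$, where
\[
\mu:=\E\big(1+(\lambda^2-1)v_1^2\big)^{b/2}\,.
\]
Let $\Pi_m$ be a product of $m$ independent copies of $\Lambda_v$.
Successive conditioning gives $\E|\Pi_me_i|^b=\mu^m$ for every coordinate vector $e_i$.
By Minkowski's inequality,
\[
\|Z\|^m\le\tr Z^m=\E(\tr\Pi_m)^b\le\E\Big(\sum_{i\in[d]}|\Pi_me_i|\Big)^b\le d^b\mu^m\,.
\]
Letting $m\to\infty$ shows that $\|Z\|\le\mu$.

Now take $c_1:=\min\{1/(32R^2),\,t/(128R)\}$ and let $b\le c_1d^2/n$.
Choose $\lambda:=\sqrt{d/(2b)}$.
Since $d\le n$, we have $\lambda\ge4R$.
Also $32Rn\lambda^{-4}=128Rnb^2/d^2\le tb$.
The even moments of $\sqrt d\,v_1$ are at most those of a standard Gaussian variable, so $\mu\le\E\exp(dv_1^2/4)\le\sqrt2$.
Averaging \eqref{eq:fixedv} thus gives
\[
\E f_b(\widetilde G)^2\le\sqrt2\,e^{tb}\|f_b\|_2^2\,,
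\]
which also holds for $b=0$.
Finally, write $P_tf=\sum_be^{-tb}f_b$.
The triangle and Cauchy--Schwarz inequalities prove the lemma with $C_1=2^{1/4}(1-e^{-t})^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $a:=a_\nu(\X)$.
Since $\val_K(G^\top G)\ge0$, we may assume $a>\varepsilon$.
Replace $K$ by
\begin{equation}\label{eq:normalize}
K\cap\{X\succeq0:\tr X=1\}\,.
\end{equation}
This is a relaxation of size at most $r+n$, and its value is no larger.
Now the function
\[
G\mapsto\val_K(G^\top G)^{1/2}=\sup_{X\in K}|GX^{1/2}|
\]
is $1$-Lipschitz.
By Gaussian concentration, the theorem follows if its median is at least $\sqrt{(a-\varepsilon/2)n}$.
Suppose that it is not, and put $\gamma:=a-\varepsilon/4$.
Concentration then shows that the closed set
\[
\Omega:=\{G:\val_K(G^\top G)\le\gamma n\}
\]
satisfies $\Prob(\Omega^c)\le e^{-\varepsilon^2n/128}$.
We derive a contradiction.

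\emph{Factorization.}
For each $y$ in the finite support of $\nu^{\otimes n}$, choose $x_y\in\X$ maximizing $\langle x,y\rangle^2$, and set
\[
S_y(G):=\gamma-|Gx_y|^2/n\,.
\]
Let $\bar r:=r+n+1$.
Apply Lemma~\ref{lem:factor} to the points $x_yx_y^\top$ and, for $G\in\Omega$, to the affine function $X\mapsto\gamma-\langle G^\top G,X\rangle/n$.
Let $A(G)$ be the solution of least norm, which is a semialgebraic and hence measurable function of $G$.
Put $A(G):=0$ outside $\Omega$.
Then
\[
\mathbf 1_\Omega S_y=\langle A,B_y\rangle\,,\qquad\|A\|_2\le1\,,\qquad|B_y|\le\bar r\,.
\]

\emph{Approximation by a square.}
Apply Theorem~\ref{thm:squares} to $A$, with $t:=\varepsilon/32$ and $\ell:=\lceil4\log\bar r\rceil$.
With the resulting matrix polynomial $H$, define the scalar polynomials
\[
f_y:=P_tS_y-\langle H^\top H,B_y\rangle=P_t(\mathbf 1_{\Omega^c}S_y)+\langle P_tA-H^\top H,B_y\rangle\,.
\]
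For $c\le1$ and $n$ large, \eqref{eq:size} gives $\ell\le5\log(r+n)\le n$.
Hence $\deg f_y\le2C\ell\log^2\ell\le10Cc\,d^2/n$.
We fix $c$ so that $10Cc\le c_1$, with $c_1$ as in Lemma~\ref{lem:plant}.

The variable $|Gx_y|^2$ is chi-squared with $d\le n$ degrees of freedom, so $\|S_y\|_4\le5$.
H\"older's inequality gives
\[
\|f_y\|_2\le\eta:=5e^{-\varepsilon^2n/512}+\bar r^{\,3/2}e^{-\ell}\,.
\]

\emph{Evaluation at the planted matrix.}
We want to evaluate $P_tf_y$ at $\widetilde G$ for the very vector $y$ that is planted in it.
This requires a bound which is uniform in $y$.
The polynomial $f_y$ depends linearly on $(1,x_yx_y^\top,B_y)$, so these polynomials span a space of dimension $m\le2\bar r^2$.
Among them, choose a basis $f_{y_1},\dots,f_{y_m}$ of this space whose determinant is largest in absolute value.
By Cramer's rule, every $f_y$ has all its coordinates in $[-1,1]$.
Lemma~\ref{lem:plant} then gives
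\[
\E\max_{y'}|P_tf_{y'}(\widetilde G)|\le\sum_{i\in[m]}\E|P_tf_{y_i}(\widetilde G)|\le2C_1\bar r^2\eta\,.
\]
Since $n\le\bar r\le2\exp(n/\log^2n)$, the right-hand side is less than $\varepsilon/8$ once $n\ge n_0(\nu,\varepsilon)$.

The polynomial $\langle H^\top H,B_y\rangle$ is nonnegative everywhere.
Hence $P_{2t}S_y\ge P_tf_y$ everywhere, and under the joint law of $(y,\widetilde G)$ we obtain
\begin{equation}\label{eq:contradiction}
\E\,P_{2t}S_y(\widetilde G)>-\varepsilon/8\,.
\end{equation}
On the other hand, a direct computation gives
\[
P_{2t}S_y(\widetilde G)=\gamma-e^{-4t}\frac{|\widetilde Gx_y|^2}n-(1-e^{-4t})\frac dn\le\gamma-e^{-4t}\frac{\langle x_y,y\rangle^2}n\,.
\]
The right-hand side has expectation $\gamma-e^{-4t}a\le-\varepsilon/4+4t=-\varepsilon/8$.
This contradicts \eqref{eq:contradiction}.
\end{proof}

\begin{cor}\label{cor:rank}
For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $d\in[n]$.
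Let $K$ be a semidefinite relaxation of $\X_+$, or of the cube $\{\pm n^{-1/2}\}^n$, whose size satisfies \eqref{eq:size}.
Then $\val_K(G^\top G)\ge(1-\varepsilon)n$ with probability at least $1-e^{-\varepsilon^2n/128}$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:general} with $\varepsilon/2$, it suffices to find an admissible $\nu$, independent of $n$, with $a_\nu\ge1-\varepsilon/2$.
For the cube, take the uniform measure on $\{\pm1\}$.

For the orthant, $a_\nu(\X_+)\ge\E_\nu\max(y_1,0)^2$.
For $p\in(0,1)$, let $\nu_p$ give mass $p$ to $\sqrt{(1-p)/p}$ and mass $1-p$ to $-\sqrt{p/(1-p)}$.
It has mean $0$ and variance $1$, and its positive atom contributes $1-p$ to the variance.
Its third moment $(1-2p)/\sqrt{p(1-p)}$ takes every real value as $p$ varies.
Set $p:=\varepsilon/4$, and choose $p'$ so that $\nu:=(1-p)\nu_p+p\nu_{p'}$ has third moment zero.
Then $a_\nu(\X_+)\ge(1-p)^2\ge1-\varepsilon/2$.
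\end{proof}

\section{Gaussian benchmarks}
\label{sec:bench}
We now compare the values of relaxations with the true optimum.
``With high probability'' means with probability tending to $1$ as $n\to\infty$.
We use the following standard facts \cite{bs,ds}.
For $M=G/\sqrt n$ with $d=n$, the spectral distribution of $M^\top M$ converges in probability to a law with support $[0,4]$, and $\|M\|\to2$.
For the GOE matrix $W=(M+M^\top)/\sqrt2$, the limit law has support $[-2,2]$, and $\|W\|\to2$.
For every $d\in[n]$, the singular values of $G$ lie in the interval $\sqrt n\pm(\sqrt d+u)$ with probability at least $1-2e^{-u^2/2}$.
Finally, the Chevet--Gordon inequality gives
\begin{equation}\label{eq:chevet}
\E\,\sigma_+(G)\le\sqrt d+\E\max_{x\in\X_+}\langle\zeta,x\rangle\le\sqrt d+\sqrt{n/2}\,,
\end{equation}
where $\zeta\in\R^n$ is standard Gaussian.
The function $\sigma_+$ is $1$-Lipschitz, so it concentrates around its mean.

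\begin{thm}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following statements hold, with $M$ and $W$ as above.
In the first three, $(K_n)$ is any sequence of semidefinite relaxations of $\X_+\subset\R^n$ whose size is at most $\exp(cn/\log^2n)$ for large $n$.
\begin{enumerate}
\item With high probability, $\val_{K_n}(M^\top M)\ge4-\varepsilon$, whereas $\sigma_+(M)\le1+1/\sqrt2+\varepsilon$.
\item With high probability, $\val_{K_n}(W)\ge2-\varepsilon$.
This also holds for relaxations of the cube $\{\pm n^{-1/2}\}^n$ under the same size bound.
\item For every large $n$, some $M_0\in\R^{n\times n}$ satisfies $\val_{K_n}(M_0^\top M_0)>(2-\varepsilon)\,\sigma_+(M_0)^2$.
\item With high probability, $\rho_{k,s}(M)\ge4-\varepsilon$ for all $s\ge1$ and all $k\le n/\log^3n$.
This also holds for the Putinar hierarchy \cite{lasserre}, obtained from \eqref{eq:polya} by deleting $\theta^k$ and allowing arbitrary SOS multipliers.
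\end{enumerate}
\end{thm}

\begin{proof}
Normalize $K_n$ as in \eqref{eq:normalize}.
Fix a small $\delta>0$ and let $d:=\lceil\delta n\rceil$.
If $c$ is small enough in terms of $\delta$, Corollary~\ref{cor:rank} shows that
\begin{equation}\label{eq:delta}
\val_{K_n}(G^\top G)\ge(1-\delta)n
\end{equation}
with high probability.

\emph{Statements 1 and 2.}
Let $\Pi$ be the orthogonal projection onto the row space of $G$, which is a uniformly distributed subspace of dimension $d$.
We have $G^\top G\preceq\|G\|^2\Pi$, and $\|G\|^2\le(1+2\sqrt\delta)^2n$ with high probability.
By \eqref{eq:delta}, $\val_{K_n}(\Pi)\ge1-5\sqrt\delta$ with high probability.

Let $Q$ be $M^\top M$ or $W$, and let $\lambda_d$ be its $d$-th largest eigenvalue.
By orthogonal invariance, the projection $\Pi'$ onto its $d$ leading eigenvectors has the same law as $\Pi$.
Moreover
\[
Q\succeq\lambda_dI-2\|Q\|(I-\Pi')\,.
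\]
Hence $\val_{K_n}(Q)\ge\lambda_d-10\sqrt\delta\,\|Q\|$ with high probability.
As $n\to\infty$, $\lambda_d$ converges in probability to the upper $\delta$-quantile of the limit law.
This quantile tends to $4$, respectively $2$, as $\delta\to0$.
A small enough $\delta$ gives both lower bounds.
The bound on $\sigma_+(M)$ follows from \eqref{eq:chevet} for square matrices.

\emph{Statement 3.}
By \eqref{eq:chevet}, $\sigma_+(G)^2\le(1/\sqrt2+2\sqrt\delta)^2n$ with high probability.
Take a realization which also satisfies \eqref{eq:delta}, and pad it with zero rows to obtain $M_0$.
The ratio exceeds $2-\varepsilon$ when $\delta$ is small.

\emph{Statement 4.}
Allowing arbitrary SOS multipliers can only decrease \eqref{eq:polya}.
The resulting bound is nonincreasing in $k$, so it suffices to treat $k=\lfloor n/\log^3n\rfloor$.
Consider the linear functionals $L$ on polynomials in $z$ of degree at most $2(k+3)$ such that $L(\theta^k)=1$, $L(p^2)\ge0$ and $L(p^2g)\ge0$, whenever the degrees permit.
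Let $K$ be the set of matrices $(L(\theta^kz_i^2z_j^2))_{i,j\in[n]}$ obtained in this way.

Scaled point evaluations show that $K$ is a relaxation of $\X_+$.
Applying $L$ to the identity in \eqref{eq:polya} shows that every feasible $\lambda$ is at least $\val_K(M^\top M)$.
The size of $K$ is at most
\[
2\binom{n+k+3}{k+3}=\exp\big(O(n\log\log n/\log^3n)\big)\,,
\]
so statement 1 applies.
For the Putinar hierarchy, replace $\theta^k$ by $1$.
\end{proof}

We end by showing that the condition \eqref{eq:size} is sharp up to logarithmic factors at both ends of its range, that is, for $d$ of order $n$ and for $d$ near $\sqrt n$.
The fourth moment certificate in the second statement follows an idea of Barak et al.\ \cite{bbhksz}.

\begin{prop}\label{prop:upper}
The following statements hold:
\begin{enumerate}
\item For every $\eta>0$, some relaxation $K$ of $\X_+$ of size at most $(1+2/\eta)^n+2n$ satisfies $\val_K(M^\top M)\le(1+4\eta)\sigma_+(M)^2$ for all real matrices $M$ with $n$ columns.
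\item There are $c>0$ and relaxations $K_n$ of $\X_+$ of size $O(n^2)$ such that, if $d\le c\sqrt{n/\log n}$, then $\val_{K_n}(G^\top G)\le(1-c)\|G\|^2$ with high probability.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Statement 1.}
Take an $\eta$-net $\mathcal Z\subset\X_+$ with at most $(1+2/\eta)^n$ points, and set
\[
K:=\operatorname{conv}\{zz^\top:z\in\mathcal Z\}+\{Y_1-Y_2:\ Y_1,Y_2\succeq0\,,\ \tr(Y_1+Y_2)=2\eta\}\,.
\]
The second set is the nuclear norm ball of radius $2\eta$.
For unit vectors, the nuclear norm of $xx^\top-zz^\top$ is at most $2|x-z|$, so $K$ is a relaxation.
Its value is at most $\sigma_+(M)^2+2\eta\|M\|^2$, and \eqref{eq:spectral} concludes.

\emph{Statement 2.}
Let $K_n$ consist of the matrices $(L(x_ix_j))$, where $L$ is a linear functional on polynomials of degree at most $4$ satisfying
\[
L(1)=1\,,\qquad L(p^2)\ge0\,,\qquad L(x_ip^2)\ge0\,,\qquad L\big((|x|^2-1)p\big)=0\,,
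\]
whenever the degrees permit.
This is a relaxation of size $O(n^2)$.

Let $g_i$ be the columns of $G$, and regard $w_i:=g_ig_i^\top-I$ as a vector of $\R^{d^2}$.
Then $\E w_iw_i^\top\preceq2I$, and $\max_i|w_i|^2=O((d+\log n)^2)$ with high probability.
Apply the matrix Chernoff inequality \cite{tropp} to the vectors truncated at this level.
For small $c$ it gives $\sum_iw_iw_i^\top\preceq12nI$ with high probability.
With high probability we also have $\|GG^\top/n-I\|=o(1)$ and $|\sum_ig_i|/n=o(1)$.
We work on these events, and all estimates below are uniform in $L$.

Put $u:=Gx/\sqrt n$, $z_i:=\langle g_i,u\rangle$, $\tau:=L(|u|^2)$ and $\mu_j:=\frac1n\sum_iL(z_i^j)$.
Our aim is to bound $\tau$ away from $1$, so we may assume $\tau\ge3/4$.
The spectral estimate on $G$ gives $\tau\le1+o(1)$, $L(|u|^4)\le1+o(1)$ and $\mu_2=\tau+o(1)$.
By Cauchy--Schwarz, $\mu_1=o(1)$.
Since $z_i^2=\langle w_i,uu^\top\rangle+|u|^2$, we get
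\[
\mu_4\le(24+2)L(|u|^4)\le52\,,\qquad|\mu_3|\le\sqrt{\mu_2\mu_4}\le8\,,\qquad\frac1n\sum_iL\big((z_i-9)^4\big)\le8(52+9^4)\le10^5\,.
\]
Let $\beta:=10^{-5}$ and $q(z):=z+\beta(z-9)^2$.
Using $L(x_i(z_i-9)^2)\ge0$ and then $L((\sqrt nx_i-q(z_i))^2)\ge0$, we find
\begin{align*}
2\tau=\frac2n\sum_iL(\sqrt n\,x_iz_i)&\le1+\frac1n\sum_iL(q(z_i)^2)\\
&\le1+\mu_2+2\beta(\mu_3-18\mu_2+81\mu_1)+\beta\le1+\tau-\beta+o(1)\,.
\end{align*}
Thus $\tau\le1-\beta+o(1)$.
Since $\val_{K_n}(G^\top G)$ is the supremum of $n\tau$ and $\|G\|^2=(1+o(1))n$, the statement follows.
\end{proof}

For the size needed to improve the factor $\sqrt2$, a gap of $\log^2n$ remains in the exponent.
It comes only from the degree in Theorem~\ref{thm:squares}, and we do not know whether that degree can be reduced to $O(\ell)$.

\end{document}
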